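\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\title{Medoids and Kernel Sums below the $1/\eps$ Barrier\\ via Corrected Correlated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling finds a $(1+\eps)$-approximate medoid of $n$ points in $\R^d$ in time $O(nd/\eps^2)$. The best quasi-Monte Carlo methods for high dimensional kernel sums spend $\mathrm{poly}(d)/\eps$ per point. We show that the exponent of $1/\eps$ can be taken below one. For every Euclidean dataset, all $n$ average distances can be approximated within a factor $1\pm\eps$ in time $\tO(nd/\eps^{0.915})$. For any $\eta>0$, once $n$ exceeds a fixed power of $1/\eps$, the time per point falls to
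\[
\tO\big((d+\min\{d^{1/3}\eps^{-2/3},\ \eps^{-4/5}\})\,\eps^{-\eta}\big).
\]
The same bounds hold for the Gauss transform with additive error $\eps$, at every bandwidth and with no assumption on the data. When all points are compared with the same reference sample, their errors are values of one bilinear form. Our algorithm estimates this form and corrects for it, using fast matrix multiplication. In the other direction, an exponent below $1/2$ in dimension $\eps^{-1/3}$ would refute the hyperclique hypothesis.
\end{abstract}

\section{Introduction}

A dataset is often summarized by its medoid, the member that is closest on average to the others. For $x_1,\dots,x_n\in\R^d$ with the Euclidean norm, the medoid minimizes
\begin{equation}\label{eq:theta}
\theta_i=\frac1n\sum_{j=1}^n\|x_i-x_j\| .
\end{equation}
A point with $\theta_i\le(1+\eps)\min_j\theta_j$ is a $(1+\eps)$-medoid. Evaluating \eqref{eq:theta} directly takes $n^2d$ operations. We consider high dimensional data, for which running times exponential in $d$ are of no use.

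The standard remedy is to average over random reference points \cite{EW,Indyk,Meddit}. Baharav and Tse \cite{BT} stressed that the resulting problem is computational, and so has more structure than the bandit problem it resembles. Their Correlated Sequential Halving compares all surviving candidates with the same references, which reduces the variance of each pairwise comparison. They asked whether the correlation among all the estimates can be exploited beyond pairs, and whether other problems can benefit. In the worst case a common sample still needs about $1/\eps^2$ references.

Replacing the distance in \eqref{eq:theta} by a kernel, and allowing weights, gives kernel density estimation and kernel matrix-vector multiplication. For these problems, discrepancy theory lowers the cost per point to $\mathrm{poly}(d)/\eps$ \cite{PT,CKW}. A better choice of references cannot go further, since coresets for the Gaussian kernel need $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ points \cite{PT}. We know of no earlier algorithm, for distance sums or for Gaussian sums at arbitrary bandwidth, that is polynomial in $d$ and has an exponent of $1/\eps$ below one.

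\subsection{Contribution}

We give such an algorithm. With a common sample, the $n$ estimation errors are $n$ values of a single function, the one defined by the difference between the dataset and the sample. In a statistical problem this function would be unknown. Here the algorithm holds both the dataset and the sample, so it can compress the function once and evaluate it at every point. Table~\ref{tab} lists the resulting bounds, which are stated precisely in Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Sums of & Time per point, up to logarithms\\
\midrule
Sampling \cite{Indyk,CCK} & distances & $d/\eps^2$\\
Fast random features \cite{MSW} & Gaussians & $d+1/\eps^2$\\
Discrepancy \cite{PT,CKW} & Gaussians, smooth kernels & $\mathrm{poly}(d)/\eps$\\
This paper, every $n$ & distances, Gaussians & $d/\eps^{0.915}$\\
This paper, $n\ge\eps^{-C(\eta)}$ & distances, Gaussians & $(d+\min\{d^{1/3}\eps^{-2/3},\eps^{-4/5}\})\,\eps^{-\eta}$\\
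\bottomrule
\end{tabular}
\caption{The error is additive for Gaussians and relative otherwise. The earlier kernel methods also answer single queries. Ours treats all points as one batch.}\label{tab}
\end{table}

For $d=n^{o(1)}$ our running time is truly subquadratic even at $\eps=n^{-1.09}$. Sampling becomes quadratic at $\eps=n^{-1/2}$, and discrepancy methods at $\eps=1/n$. We also obtain an exact medoid algorithm that chooses its own budget, and relative error guarantees for Cauchy-type kernels. The results are theoretical, and they depend on fast matrix multiplication.

\subsection{Theoretical Basis}

Both kinds of sums reduce to averages $F(x)=\E_y\ip{x}{y}^k$, where the vectors lie in the unit ball and $k$ is polylogarithmic. Cut the tensor power in two, $x^{\otimes k}=a\otimes b$. Then $F(x)=a^\top Tb$ for a matrix $T$ that does not depend on $x$. A common sample of $B$ references leaves the error $a^\top Eb$, where $E$ is again independent of $x$ and $\|E\|_F^2$ is about $1/B$.

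To estimate this error we sketch $a$ and $b$ separately into $B$ dimensions, which turns $E$ into a $B\times B$ matrix. Applying that matrix to one vector costs $B^2$. Applying it to a large batch costs only $B^{1+\eta}$ per vector. The corrected estimate has mean squared error about
\begin{equation}\label{eq:heur}
\frac{\|Eb\|^2+\|E^\top a\|^2}{B}+\frac{\|E\|_F^2}{B^2}.
\end{equation}
The second term is $B^{-3}$. The first can be $B^{-2}$, which would return us to $B=1/\eps$.

The first term falls to $1/(sB^2)$ if $O(s)$ suitable directions of $T$ are removed and treated exactly. The difficulty is that the coordinates of $a$ along these directions are themselves sums of the kind we want to compute. We avoid this circle by moving the cut one tensor factor at a time. Only the $O(s)$ retained coordinates are carried forward, and what is discarded at each cut is estimated there. The coordinates at one cut follow from those at the previous cut at a cost of about $d+\min\{s^2,sd\}$ per point. We can therefore afford $s=\max\{\sqrt B,B/d\}$. Solving $sB^2=\eps^{-2}$ gives $B=\min\{\eps^{-4/5},d^{1/3}\eps^{-2/3}\}$.

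\subsection{Related Works}

Indyk \cite{Indyk} finds a $(1+\eps)$-medoid in any metric from $O(n/\eps^2)$ distances. Chechik, Cohen and Kaplan \cite{CCK} estimate every $\theta_i$ with $\tO(n/\eps^2)$ distances. The bandit algorithms of \cite{Meddit,BT} have gap dependent guarantees. The exact algorithm of \cite{NF} is subquadratic under distributional assumptions, but exponential in $d$.

The closest results are those of Phillips and Tai \cite{PT} and of Charikar, Kapralov and Waingarten \cite{CKW}, who obtain the $1/\eps$ rate for additive and for relative error respectively. Recent work on Gaussian sums \cite{Wagner,MSW} reaches query time $\tO(d+\eps^{-2})$. Hashing methods \cite{CKNS,SSX} improve the dependence on the size of the sum, and keep a factor $\eps^{-2}$. Series expansions \cite{GS,ACSS,AA} are very accurate when the dimension is small, or when the diameter is small relative to the bandwidth. Outside these regimes, very high accuracy conditionally requires quadratic time \cite{ACSS,AA}.

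Several ingredients are borrowed. Our retained coordinates form a tensor train \cite{Oseledets}. Treating a low rank part exactly and sampling the rest is the idea behind control functionals \cite{OGC} and Hutch++ \cite{Hutch}. The sketch is TensorSketch \cite{Pagh,ANW}, composed with itself in the manner of \cite{AKK}. Splitting monomials in two so as to use matrix multiplication appears in \cite{NZ,Valiant}. Our random partition is the hash of \cite{DIIM}. The new part is the two-sided correction of a common sample at every cut of the train, together with its $1/(sB^2)$ error bound.

\section{Corrected Correlated Sampling}

Let $X$ (the queries) and $Y$ (the references) be lists of vectors in the unit ball of $\R^d$, with $n$ vectors in total. Let $\pi$ be a distribution on $Y$, and write $\E_y$ for the exact average under $\pi$. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $P_U^\perp=I-P_U$.

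Algorithm~\ref{alg} estimates $F(x)=\E_y\ip xy^k$ for all $x\in X$. All its random draws are independent. The large objects $b(z)$, $g(z)$, $T$ and $E$ are never written down. Lemma~\ref{lem:cost} explains how each line is carried out.

\begin{algorithm}[h]
\caption{Corrected Correlated Sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X$, $Y$, $\pi$, a degree $k\ge1$, a power of two $B\ge 8k$
\STATE $s\gets\lfloor\max\{\sqrt B,B/d\}\rfloor$, and $u_0(z)\gets e_1\in\R^{2s}$ for all $z\in X\cup Y$
\FOR{$\ell=1$ \TO $k$}
\STATE Let $a(z)=u_{\ell-1}(z)\otimes z$, \ $b(z)=z^{\otimes(k-\ell)}$ and $T=\E_y\,a(y)b(y)^\top$
\STATE Draw $J,J'$ uniformly from $\{0,\dots,s-1\}$, then $y_1,\dots,y_J,y'_1,\dots,y'_{J'}$ from $\pi$
\STATE $V\gets\spn\{b(y_i)\}$ and $U\gets TV+\spn\{a(y'_i)\}$
\STATE Let $W$ hold an orthonormal basis of $U$, padded with zeros to $2s$ columns
\STATE $u_\ell(z)\gets W^\top a(z)$ for all $z$, and let $f(z)=P_U^\perp a(z)$, \ $g(z)=P_V^\perp b(z)$
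\STATE Draw a list $\mathcal J$ of $B$ references from $\pi$, and let $E=\E_y f(y)g(y)^\top-\frac1B\sum_{y\in\mathcal J}f(y)g(y)^\top$
\STATE Draw sketches $S,S'$ into $\R^B$ from Lemma~\ref{lem:sketch}(a) and (b), and set $M\gets SES'^\top$
\STATE For all $x\in X$,
\[
Z_\ell(x)\gets\frac1B\sum_{y\in\mathcal J}\ip{a(x)}{f(y)}\ip{b(x)}{g(y)}+(Sa(x))^\top M\,(S'b(x))
\]
\ENDFOR
\RETURN $\widehat F(x)=\ip{u_k(x)}{\E_yu_k(y)}+\sum_{\ell=1}^kZ_\ell(x)$ for all $x\in X$
\end{algorithmic}
\end{algorithm}

The first term of $Z_\ell$ is an ordinary correlated sample mean. The second is the correction.

Running times count arithmetic operations on real numbers, including square roots, exponentials, random draws and rounding to a grid. The notation $\tO$ hides powers of $\log(nd/(\eps\delta))$. Let $\omega$ be the exponent of matrix multiplication.

\begin{defn}\label{def:time}
Put $B_\eps=\min\{d^{1/3}\eps^{-2/3},\eps^{-4/5}\}$. We consider the two time bounds
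\begin{align}
&\tO\big(n(d+B_\eps)B_\eps^{\kappa}\big) &&\text{for any fixed }\kappa\in(\omega-2,1],\tag{A}\label{A}\\
&\tO\big(n(d+B_\eps)B_\eps^{\eta}+d\,\eps^{-C}\big) &&\text{for any fixed }\eta>0,\text{ with }C=C(\eta).\tag{B}\label{B}
\end{align}
\end{defn}

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n\in\R^d$ be arbitrary and let $\eps,\delta\in(0,1/2)$. Each of the following can be computed, with probability at least $1-\delta$, in time \eqref{A} and also in time \eqref{B}.
\begin{enumerate}
\item[(i)] Numbers $\hat\theta_i$ with $|\hat\theta_i-\theta_i|\le\eps\theta_i$ for all $i$.
\item[(ii)] Given $t>0$ and $w\in\R^n$, numbers $\widehat G_i$ with
\[
\Big|\widehat G_i-\sum_{j=1}^n w_je^{-t\|x_i-x_j\|^2}\Big|\le\eps\|w\|_1\quad\text{for all }i.
\]
\end{enumerate}
\end{theorem}

Applying (i) with $\eps/3$ and taking the smallest estimate gives a $(1+\eps)$-medoid. In (ii), queries outside the dataset can be included with weight zero. Since $\omega<2.372$ \cite{omega}, bound \eqref{A} is at most $\tO(nd\,\eps^{-0.915})$. The recently announced bound $\omega\le9/4$ \cite{nine} would lower this exponent to any number above $5/6$. The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:proof}.

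\subsection{Lower bounds}

One might hope that a large enough additive term in \eqref{B} removes the dependence on $\eps$ from the leading term. The $3$-uniform hyperclique hypothesis \cite{LVW} rules this out. It asserts that, for all constants $q\ge4$ and $\eta>0$, cliques of size $q$ in a $3$-uniform hypergraph on $N$ vertices cannot be detected in time $O(N^{q-\eta})$.

\begin{theorem}\label{thm:lower}
Let $c<1/2$ and $C$ be constants. Suppose that, whenever $d\le\eps^{-1/3}$, task (i) of Theorem~\ref{thm:main} can be solved with probability $0.9$ in time $O(n\eps^{-c}+\eps^{-C})$. Then for some $q$ and $\eta>0$, cliques of size $q$ in $3$-uniform hypergraphs can be detected with bounded error in time $O(N^{q-\eta})$, in the same model of computation.
\end{theorem}

At $d=\eps^{-1/3}$ our upper bound has exponent $7/9+\eta$, so a gap remains. The lower bound concerns estimating all the $\theta_i$, and we do not claim it for finding only the smallest. The proof is in Appendix~\ref{app:lower}.

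\section{Further Results}

\subsection{Exact medoids without a fixed budget}

Correlated Sequential Halving takes its budget as an input, and \cite{BT} raises the question of how to set it. Theorem~\ref{thm:main} has a known error bound, so it yields a valid stopping rule. Order the points so that $0<\theta_1\le\dots\le\theta_n$, and put $\Delta_j=\theta_j-\theta_1$. Let $\mathcal T(\eps)=n(d+B_\eps)B_\eps^\kappa$ for $0<\eps\le1/4$, and let $\mathcal T(\eps)=\mathcal T(1/4)$ for larger $\eps$. Put $\mathcal T(0)=\infty$.

\begin{corollary}\label{cor:exact}
With probability $1-\delta$, and without knowledge of the gaps, an exact medoid can be found in time
\[
\mathrm{polylog}(nd/\delta)\cdot\min_{2\le j\le n}\big\{\mathcal T(\Delta_j/\theta_1)+jnd\big\}.
\]
\end{corollary}

\begin{proof}
For $\eps=1/4,1/8,\dots$ compute the estimates of Theorem~\ref{thm:main}(i), and form
\[
I=\Big\{i:\hat\theta_i\le\tfrac{1+\eps}{1-\eps}\min_{i'}\hat\theta_{i'}\Big\}.
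\]
If $|I|nd\le\mathcal T(\eps)$, evaluate the members of $I$ exactly and return the best. This happens within $O(\log n)$ rounds, since by then $B_\eps^\kappa\ge n$. Divide $\delta$ among these rounds.

When the estimates are accurate, $I$ contains the medoid, and each $i\in I$ has $\theta_i\le(1+8\eps)\theta_1$. The procedure has therefore stopped once $8\eps<\Delta_j/\theta_1$ and $\mathcal T(\eps)\ge jnd$. Halving $\eps$ multiplies $\mathcal T$ by at most a constant, which gives the bound.
\end{proof}

For $d=n^{o(1)}$, the exact medoid can thus be found in truly subquadratic time whenever at most $n^{1-\Omega(1)}$ points are $(1+n^{-1.09})$-medoids.

\subsection{Other kernels}

A continuous radial kernel that is positive definite in every dimension, with $K(0)=1$, has the form $K(r)=\int e^{-tr^2}d\nu(t)$ for a probability measure $\nu$ \cite{Schoenberg}. We regard the moments of $\nu$ on dyadic intervals as given, since they do not depend on the data.

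\begin{corollary}\label{cor:kernels}
Let $\Phi\ge2$. With probability $1-\delta$, and up to factors $\mathrm{polylog}\,\Phi$ in the time, all $n$ sums $\sum_jw_jK(\|x_i-x_j\|)$ can be computed
\begin{enumerate}
\item[(a)] within $\eps\|w\|_1$, in time \eqref{A} or \eqref{B}, if $\nu([1/\Phi,\Phi])\ge1-\eps/2$;
\item[(b)] within a factor $1\pm\eps$, in time \eqref{A}, if $K(r)=(1+r^2)^{-\beta}$ with fixed $\beta>0$, the weights are nonnegative, and the data have diameter at most $\Phi$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:kernels}. Part (a) covers $e^{-r}$ and the Mat\'ern kernels, with $\Phi=\eps^{-O(1)}$. For batches, part (b) improves the $1/\eps$ of \cite{CKW} on these kernels. That paper also asks whether a Gaussian density of value at least $\mu$ can be estimated to relative error $\eps$ in query time $\mathrm{poly}(d)/(\eps\mu^{0.99})$. Theorem~\ref{thm:main}(ii), at accuracy $\eps\mu$, gives amortized time $\tO(d/(\eps\mu)^{0.915})$ for a batch as large as the dataset. It does not address single queries.

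\section{Summary}

A common reference sample makes all estimation errors into values of one function, and that function can be estimated cheaply. This brings the cost of Euclidean medoids and of Gaussian sums below $1/\eps$ per point, with at most linear dependence on the dimension. We have not determined the optimal exponent. It also remains open whether the $1/\eps$ rate can be beaten for single queries, or without fast matrix multiplication. We have not analyzed the algorithm in finite precision.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We bound the error of Algorithm~\ref{alg}, then its cost. We then pass from powers to Gaussians, and finally to distances.

\subsection{Error of the algorithm}

Call a random linear map $S$ an \emph{$\alpha$-sketch} if, for all fixed $u,v$,
\[
\E\ip{Su}{Sv}=\ip uv,\qquad \Var\ip{Su}{Sv}\le\alpha\|u\|^2\|v\|^2 .
\]
The next lemma is essentially known \cite{Pagh,ANW,AKK}. We prove the form that we need.

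\begin{lemma}\label{lem:sketch}
Let $B\ge8k$ be a power of two.
\begin{enumerate}
\item[(a)] There is an $(8/B)$-sketch $\R^r\otimes\R^d\to\R^B$. It can be applied to any vector in time $O(rd+B)$, and to a product $u\otimes z$ in time $O(r+d+B\log B)$.
\item[(b)] For $0\le j\le k$ there is a $(16k/B)$-sketch $(\R^d)^{\otimes j}\to\R^B$. It can be applied to $z^{\otimes j}$ in time $O(k(d+B\log B))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take independent uniform signs $\sigma_i,\tau_p$ and independent uniform residues $h_i,h'_p$ modulo $B$. Define $S(e_i\otimes e_p)=\sigma_i\tau_p\,e_{h_i+h'_p}$. On a product vector this is a cyclic convolution, so the FFT gives the stated time.

Let $u,v$ be unit vectors. Then $\ip{Su}{Sv}-\ip uv$ is the sum, over $(i,p)\ne(i',p')$, of
\[
u_{ip}v_{i'p'}\,\sigma_i\sigma_{i'}\tau_p\tau_{p'}\,\mathbf 1\{h_i+h'_p=h_{i'}+h'_{p'}\}.
\]
Each term has mean zero, and terms with different sign monomials are orthogonal. Among terms with $i\ne i'$ and $p\ne p'$, each monomial occurs four times. By Cauchy--Schwarz these terms contribute at most $4/B$ to the variance. The terms with $i=i'$ add up to
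\[
\sum_{p\ne p'}\ip{u_{\cdot p}}{v_{\cdot p'}}\,\tau_p\tau_{p'}\mathbf 1\{h'_p=h'_{p'}\}.
\]
Here each monomial occurs twice, so the contribution is at most $2/B$. The same holds for the terms with $p=p'$.

(b) If $S$ is an $\alpha$-sketch, so is $S\otimes I$. To see this, write $u=\sum_p u_p\otimes e_p$ and $v=\sum_p v_p\otimes e_p$. The standard deviation is at most $\sqrt\alpha\sum_p\|u_p\|\|v_p\|\le\sqrt\alpha\|u\|\|v\|$. Also, every $\alpha$-sketch satisfies $\E\|Su\|^4\le(1+\alpha)\|u\|^4$.

Let $S_0$ embed $\R$ isometrically in $\R^B$. Put $S_j=C_j(S_{j-1}\otimes I)$, where the $C_j$ are independent sketches from (a). By the law of total variance and Cauchy--Schwarz, $S_j$ is an $\alpha_j$-sketch with $\alpha_0=0$ and $\alpha_j=\alpha_{j-1}+(8/B)(1+\alpha_{j-1})$. Hence $\alpha_j=(1+8/B)^j-1\le16k/B$. The time bound follows from $S_jz^{\otimes j}=C_j(S_{j-1}z^{\otimes(j-1)}\otimes z)$.
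\end{proof}

\begin{lemma}\label{lem:deflate}
Let $v,v_1,v_2,\dots$ be i.i.d.\ vectors of norm at most one, and let $U_0$ be a fixed subspace. Let $P_j$ project onto $U_0+\spn\{v_1,\dots,v_j\}$, and let $J$ be independent and uniform on $\{0,\dots,s-1\}$. Then $\E\ip{a}{P_J^\perp v}^2\le\|a\|^2/s$ for every fixed $a$.
\end{lemma}

\begin{proof}
The expectation equals $\frac1s\E\sum_{j=0}^{s-1}\ip a{P_j^\perp v_{j+1}}^2$. The vectors $P_j^\perp v_{j+1}$ are pairwise orthogonal and have norm at most one. Apply Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:mse}
For every $x\in X$, Algorithm~\ref{alg} satisfies
\[
\E\big(\widehat F(x)-F(x)\big)^2\le\frac{152\,k^3}{sB^2}.
\]
\end{lemma}

\begin{proof}
By induction $\|u_\ell(z)\|\le1$. Hence $a(z),b(z),f(z),g(z)$ have norm at most one in every round. Define
\[
F_\ell(x)=\E_y\ip{u_\ell(x)}{u_\ell(y)}\ip xy^{k-\ell}.
\]
Then $F_0=F$, and $F_k$ is the first term of the output. It suffices to prove
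\begin{equation}\label{eq:round}
\E\big(Z_\ell(x)-F_{\ell-1}(x)+F_\ell(x)\big)^2\le\frac{152\,k}{sB^2},
\end{equation}
since we can then add the $k$ rounds by the triangle inequality in $L^2$.

Fix a round, condition on the earlier rounds, and write $a=a(x)$, $b=b(x)$. We have $F_{\ell-1}(x)=a^\top Tb$ and $F_\ell(x)=a^\top P_UTb$. Since $U$ contains $TV$, we have $P_U^\perp TP_V=0$. Therefore
\[
F_{\ell-1}(x)-F_\ell(x)=a^\top P_U^\perp TP_V^\perp b=a^\top\big(\E_yf(y)g(y)^\top\big)b .
\]
Thus the discarded part is projected on both sides, although only coordinates on the left are retained.

Put $\xi=S^\top Sa-a$ and $\xi'=S'^\top S'b-b$. The error in \eqref{eq:round} equals
\[
(a+\xi)^\top E(b+\xi')-a^\top Eb=\xi^\top Eb+a^\top E\xi'+\xi^\top E\xi' .
\]
Given $E$, the vectors $\xi,\xi'$ are independent and centered. By Lemma~\ref{lem:sketch} their covariance matrices are at most $(8/B)I$ and $(16k/B)I$. The three terms are uncorrelated, so the conditional second moment is at most
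\begin{equation}\label{eq:three}
\frac8B\|Eb\|^2+\frac{16k}B\|E^\top a\|^2+\frac{128k}{B^2}\|E\|_F^2 .
\end{equation}
Given $U$ and $V$, the matrix $E$ is the error of a mean of $B$ independent samples. Averaging over $\mathcal J$ gives
\[
\E_{\mathcal J}\|Eb\|^2\le\frac{\E_y\ip b{g(y)}^2}B,\qquad
\E_{\mathcal J}\|E^\top a\|^2\le\frac{\E_y\ip a{f(y)}^2}B,\qquad
\E_{\mathcal J}\|E\|_F^2\le\frac1B .
\]
Lemma~\ref{lem:deflate} with $U_0=\{0\}$ bounds the expectation of the first numerator by $1/s$. Applied conditionally on $V$, with $U_0=TV$, it gives the same bound for the second. So \eqref{eq:three} has expectation at most $(8+16k)/(sB^2)+128k/B^3$. As $s\le B$, this proves \eqref{eq:round}.
\end{proof}

\subsection{Cost of the algorithm}

We use three standard facts, with $\kappa$ as in Definition~\ref{def:time}.
\begin{enumerate}
\item[(F1)] Two $m\times m$ matrices can be multiplied in time $O(m^{2+\kappa})$.
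\item[(F2)] For every $\eta>0$ there is an integer $\gamma$ such that a product with dimensions $m^\gamma,m,m$, in any order, takes time $O(m^{\gamma+1+\eta})$ \cite{LR}.
\item[(F3)] Given the Gram matrix of $m$ vectors, the coefficients of an orthonormal basis of their span can be found in time $O(m^{2+\kappa})$. One selects a maximal independent subset \cite{IMH}, then computes its inverse Cholesky factor by block recursion.
\end{enumerate}
Call a matrix product \emph{tall} if its three dimensions are at most $n$, $O(B)$ and $O(d+B)$, in some order.

\begin{lemma}\label{lem:cost}
A round of Algorithm~\ref{alg} takes $O(1)$ tall products and $\tO\big(nk(d+B)+(d+B)B^{1+\kappa}\big)$ further operations.
\end{lemma}

\begin{proof}
The choice of $s$ ensures that $s^2\le B$ or $sd\le B$. In both cases $s\le B$ and $s^2d\le B(d+B)$.

\emph{The space $V$.} One tall product gives the inner products of all $n$ points with all sampled references. Raising them to the power $k-\ell$ gives the corresponding values $\ip{b(z)}{b(y)}$. By (F3) we obtain an orthonormal basis of $V$, expressed in terms of the $b(y_i)$. Another tall product gives the coordinates $v(z)$ of $P_Vb(z)$ in this basis, for all $z$.

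\emph{The space $U$.} The space $TV$ is spanned by the vectors
\[
Tb(y_i)=\sum_{y\in Y}c_i(y)\,u_{\ell-1}(y)\otimes y,\qquad c_i(y)=\pi(y)\ip{b(y)}{b(y_i)}.
\]
If $s^2\le B$, form $c(y)\otimes u_{\ell-1}(y)$ for each $y$ and multiply by the data matrix. If $sd\le B$, form $u_{\ell-1}(y)\otimes y$ for each $y$ and multiply by the matrix of the $c(y)$. Either way this takes $O(nB)$ operations and one tall product.

We now have at most $2s$ explicit vectors of length $2sd$ that span $U$. Forming their Gram matrix, applying (F3) and forming $W$ take $O(ds^{2+\kappa})=O((d+B)B^{1+\kappa})$ operations.

\emph{The vectors $u_\ell(z)$.} If $sd\le B$, form each $a(z)$ and multiply by $W$. If $s^2\le B$, regard $W$ as a $d\times4s^2$ matrix and multiply the data matrix by it. This gives a $2s\times2s$ matrix for each $z$, which we apply to $u_{\ell-1}(z)$. Again the cost is $O(nB)$ operations and one tall product.

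\emph{The sample mean.} For $x\in X$ and $y\in\mathcal J$,
\begin{align*}
\ip{a(x)}{f(y)}&=\ip{u_{\ell-1}(x)}{u_{\ell-1}(y)}\ip xy-\ip{u_\ell(x)}{u_\ell(y)},\\
\ip{b(x)}{g(y)}&=\ip xy^{k-\ell}-\ip{v(x)}{v(y)} .
\end{align*}
All these values come from $O(1)$ tall products.

\emph{The correction.} Lemma~\ref{lem:sketch} gives $Sa(z)$ and $S'b(z)$ for all $z$ in time $\tO(nk(d+B))$. It gives $SW$ in time $O(s^2d+sB)$. Then $Sf(y)=Sa(y)-(SW)u_\ell(y)$ takes one tall product. The image of the basis of $V$ under $S'$ is obtained from the $S'b(y_i)$ in time $O(B^{2+\kappa})$. One more tall product, with the $v(y)$, then gives all $S'g(y)$. If $\hat\pi$ is the empirical distribution of $\mathcal J$, then
\[
M=\sum_{y\in Y}\big(\pi(y)-\hat\pi(y)\big)\,Sf(y)\,(S'g(y))^\top,
\]
which is a tall product. A last tall product gives $MS'b(x)$ for all $x$, and $O(nB)$ operations finish the round.
\end{proof}

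We will use the following amplification more than once. Suppose that, for each fixed query, an estimate lies in a prescribed interval with probability at least $2/3$. Then the medians of $O(\log(n/\delta))$ independent runs lie in their intervals for all queries, with probability at least $1-\delta$.

\begin{lemma}\label{lem:power}
Let $X,Y$ lie in the unit ball, let $w\in\R^Y$ and let $k\ge0$. With probability $1-\delta$, the sums $\sum_yw_y\ip xy^k$ for all $x\in X$ can be computed within $\eps\|w\|_1$. The time is $(k+1)^{O(1)}$ times either \eqref{A} or \eqref{B}.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. By treating positive and negative weights separately and rescaling, we may assume $w=\pi$. Let $B$ be the smallest power of two that is at least $40k^2B_\eps$. Then
\[
sB^2\ge\tfrac12\max\{B^{5/2},B^3/d\}\ge\tfrac12(40k^2)^{5/2}\eps^{-2}.
\]
By Lemma~\ref{lem:mse} the mean squared error is at most $\eps^2/30$. Markov's inequality and amplification give the accuracy.

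For \eqref{A}, suppose first that $n\ge B$. Cutting a tall product into $B\times B$ blocks and using (F1) gives the cost $O(n(d+B)B^\kappa)$. Up to logarithms and powers of $k$, this dominates the other terms in Lemma~\ref{lem:cost}. If $n<B$, we instead compute all inner products exactly, in time $O((d/n+1)n^{2+\kappa})=O(n(d+B)B^\kappa)$.

For \eqref{B}, cutting into blocks and using (F2) bounds a tall product by $O((n+B^\gamma)(d+B)B^\eta)$. All terms that do not involve $n$ are at most $dB^{O(1)}$.
\end{proof}

\subsection{Gaussian sums}

The Taylor series of the Gaussian is short only on sets of small diameter, so we first partition the points. This also gives a local error bound, which we need for Corollary~\ref{cor:kernels}.

\begin{lemma}\label{lem:gauss}
Let $X,Y\subset\R^d$ be arbitrary lists with $n$ points in total, let $w\in\R^Y$, and let $\zeta\in(0,1/2)$. For some $R=\mathrm{polylog}(n/\zeta)$, with probability $1-\delta$, all the sums $\sum_yw_ye^{-\|x-y\|^2}$ can be computed within
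\[
\eps\sum_{y:\,\|x-y\|\le R}|w_y|+\zeta\|w\|_1 .
\]
The time is \eqref{A}, up to a factor $\mathrm{polylog}(1/\zeta)$.
\end{lemma}

\begin{proof}
Put
\[
L=\sqrt{\ln(2/\zeta)},\quad m=\lceil\log_2(100n^2)\rceil,\quad \lambda=\sqrt{2\ln(200mn)},\quad \Lambda=200m\lambda L,\quad R=2\Lambda .
\]
Draw standard Gaussian vectors $\psi_1,\dots,\psi_m$ and uniform shifts $o_1,\dots,o_m\in[0,\Lambda)$. Group the points into cells according to the tuple $(\lfloor(\ip{\psi_i}z+o_i)/\Lambda\rfloor)_{i\le m}$. This takes time $\tO(nd)$.

Fix $x$. Each of the following events has probability at least $0.99$.
\begin{itemize}
\item Every cell has diameter at most $R$. Indeed, two points further apart than $2\Lambda$ agree in one coordinate with probability at most $1/2$, independently over the $m$ coordinates.
\item For all $i$ and $y$ we have $|\ip{\psi_i}{x-y}|\le\lambda\|x-y\|$. This follows from the Gaussian tail bound.
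\item For all $i$, the number $\ip{\psi_i}x+o_i$ is further than $\lambda L$ from $\Lambda\mathbb Z$. The failure probability is at most $2m\lambda L/\Lambda$.
\end{itemize}
On these events, the cell of $x$ contains every $y$ within distance $L$ of $x$. References outside the cell therefore contribute at most $\zeta\|w\|_1/2$.

Translate each cell so that one of its points is the origin. If some point then has norm above $R$, return zero for that cell. Otherwise, with $\bar z=z/\|z\|$ and $\bar0=0$, expand
\[
e^{-\|x-y\|^2}=\sum_{k\ge0}p_k(x)p_k(y)\ip{\bar x}{\bar y}^k,\qquad
p_k(z)=\Big(e^{-2\|z\|^2}\frac{(2\|z\|^2)^k}{k!}\Big)^{1/2}.
\]
The numbers $p_k(z)^2$ form a Poisson distribution with mean at most $2R^2$. Let $Q=\lceil12R^2+\log_2(2/\zeta)\rceil$. The Poisson tail beyond $Q$ is at most $(2eR^2/Q)^Q\le\zeta/2$. By Cauchy--Schwarz, dropping the terms with $k>Q$ changes each kernel value by at most $\zeta/2$.

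For each cell and each $k\le Q$, apply Lemma~\ref{lem:power} with weights $w_yp_k(y)$, accuracy $\eps/(Q+1)$ and failure probability $0.01/(Q+1)$. Since $p_k\le1$, these calls together err by at most $\eps$ times the absolute weight of the cell. The claimed bound thus holds at $x$ with probability at least $0.96$, and we amplify. The cell sizes add up to $n$ and $Q$ is polylogarithmic, which gives the time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Scale the points by $\sqrt t$. Lemma~\ref{lem:gauss}, with both error parameters equal to $\eps/2$, gives time \eqref{A}.

For \eqref{B}, run the same procedure, but return zero on each cell whose absolute weight is at most $\eps\|w\|_1/2$. This respects the error bound. At most $2/\eps$ cells remain, and on them we use version \eqref{B} of Lemma~\ref{lem:power}. Their additive terms sum to $\tO(d\,\eps^{-C-1})$.
\end{proof}

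\subsection{Distance sums}

We first replace a continuum of bandwidths by a few.

\begin{lemma}\label{lem:quad}
Let $\nu$ be a positive measure of mass $|\nu|$ on $[\tau,2\tau]$, and let $m\ge1$. There are $t_1,\dots,t_m\in[\tau,2\tau]$ and coefficients $\lambda_i$, with $\sum_i|\lambda_i|\le m|\nu|$, such that
\[
\Big|\int e^{-tu}d\nu(t)-\sum_i\lambda_ie^{-t_iu}\Big|\le2\cdot4^{-m}|\nu|\qquad\text{for all }u\ge0 .
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. Interpolate $t\mapsto e^{-tu}$ at the $m$ Chebyshev nodes of $[1,2]$. The remainder is at most $2\cdot4^{-m}u^me^{-u}/m!\le2\cdot4^{-m}$. Let $\lambda_i$ be the integral of the $i$th Lagrange polynomial against $\nu$. The Lebesgue constant of these nodes is at most $1+\frac2\pi\ln m\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If all points coincide there is nothing to do. Otherwise translate and scale so that $\sum_jx_j=0$ and $\frac1n\sum_j\|x_j\|=1$. Convexity gives $\theta_i\ge\|x_i\|$, and the triangle inequality gives $\theta_i\ge1-\|x_i\|$. Hence
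\[
h_i:=\sqrt{1+\|x_i\|^2}\le1+\|x_i\|\le3\theta_i .
\]
Stereographic projection sends $x_i$ to the unit vector $z_i=(2x_i,\|x_i\|^2-1)/h_i^2$. With $r_{ij}=\|z_i-z_j\|/2\in[0,1]$, it satisfies $\|x_i-x_j\|=h_ih_jr_{ij}$. Therefore
\[
\theta_i=h_i\sum_jw_jr_{ij},\qquad w_j=h_j/n,\qquad\|w\|_1\le2 .
\]
It is enough to compute each $\sum_jw_jr_{ij}$ within $\eps\|w\|_1/6$.

Split the identity $2\sqrt\pi\,r=\int_0^\infty(1-e^{-tr^2})t^{-3/2}dt$ at $t=1$. This gives
\[
2\sqrt\pi\,r=2+\sum_{k\ge1}\frac{(-1)^{k+1}r^{2k}}{k!\,(k-\frac12)}-\int_1^\infty e^{-tr^2}t^{-3/2}dt .
\]
Truncate the series after $O(\log(1/\eps))$ terms, and the integral at $t=O(\eps^{-2})$. Apply Lemma~\ref{lem:quad} with $m=O(\log(1/\eps))$ on each dyadic interval. Its coefficients are elementary integrals here. We obtain an approximation of $r$, uniformly within $\eps/12$ on $[0,1]$, by a combination of $O(\log^2(1/\eps))$ functions $r^{2k}$ and $e^{-tr^2}$. The absolute values of the coefficients sum to $O(\log(1/\eps))$.

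The terms $e^{-tr_{ij}^2}$ are Gaussians in the $z_i$, so part (ii) applies to them. For the powers,
\[
r_{ij}^2=\Big\langle\tfrac1{\sqrt2}(1,z_i),\ \tfrac1{\sqrt2}(1,-z_j)\Big\rangle
\]
is an inner product of unit vectors in $\R^{d+2}$, so Lemma~\ref{lem:power} applies. Run each call with accuracy $\eps/O(\log(1/\eps))$, and divide $\delta$ among the calls. Their combined error is then at most $\eps\|w\|_1/12$, and the time grows by logarithmic factors only.
\end{proof}

\section{Proof of Corollary \ref{cor:kernels}}\label{app:kernels}

For (a), discard the mass of $\nu$ outside $[1/\Phi,\Phi]$. Apply Lemma~\ref{lem:quad} with $m=O(\log(1/\eps))$ on each dyadic interval. Evaluate the resulting $O(m\log\Phi)$ Gaussian sums by Theorem~\ref{thm:main}(ii), with accuracy $\eps/(4m)$.

For (b), the measure is $d\nu=t^{\beta-1}e^{-t}dt/\Gamma(\beta)$. Every kernel value is at least $(2\Phi^2)^{-\beta}$. Take $\zeta=(\eps/\Phi)^c$ and $m=\lceil\log_2(1/\zeta)\rceil$, with $c=c(\beta)$ large. Additive errors of size $O(m\zeta)\|w\|_1$ are then at most $\eps/2$ times the true sum.

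Discard the mass of $\nu$ outside $[\zeta^{1/\beta},1/\zeta]$, which is $O(\zeta)$. Apply Lemma~\ref{lem:quad} on each dyadic interval, and evaluate each Gaussian by Lemma~\ref{lem:gauss} with parameters $\eps'$ and $\zeta$. It remains to bound the local error terms. The interval $[\tau,2\tau]$ charges a reference $y$ at distance $r$ from the query at most $\eps'm\,\nu([\tau,2\tau])\,w_y$, and only if $\tau r^2\le R^2$. The total charge to $y$ is at most
\[
\eps'm\,w_y\,\nu\big([0,2R^2/r^2]\big)\le\eps'm\,w_y\min\Big\{1,\frac{(2R^2/r^2)^\beta}{\Gamma(\beta+1)}\Big\}=O(\eps'mR^{2\beta})\,w_yK(r).
\]
Choosing $\eps'=\eps/O(mR^{2\beta})$ completes the proof. \qed

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $q>\max\{6,6C\}$ and a $3$-uniform hypergraph on $N$ vertices. We may assume that it has an edge and a clique of size $q-3$.

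For each clique $A$ of size $q-3$, define a $0/1$ vector $\chi^A$ indexed by unordered pairs of vertices. Put $\chi^A_{uv}=1$ if $u,v\notin A$ and $A\cup\{u,v\}$ is a clique. Every triple in $A\cup\{u,v,w\}$, other than $\{u,v,w\}$ itself, omits one of $u,v,w$. So the number of $q$-cliques containing $A$ is
\[
p(A)=\sum_{\{u,v,w\}\text{ an edge}}\chi^A_{uv}\chi^A_{vw}\chi^A_{wu}.
\]
Let $x_A$ be $\chi^A/N$, with one more coordinate added to make it a unit vector. Let $X$ be the list of these points. The dimension is $d=\binom N2+1\le N^2$.

For each edge $\{u,v,w\}$ and each $\sigma\in\{\pm1\}^3$, form the unit vector
\[
(\sigma_1e_{uv}+\sigma_2e_{vw}+\sigma_3e_{wu})/\sqrt3 .
\]
Place it in $Y_+$ or $Y_-$ according to the sign of $\sigma_1\sigma_2\sigma_3$. The two lists have the same length $m\le N^3$.

Let $\varphi(t)=\sqrt{2-2t}$ and $h=1/(\sqrt3N)$. One edge contributes
\[
\sum_\sigma\sigma_1\sigma_2\sigma_3\,\varphi\big(h(\sigma_1\chi^A_{uv}+\sigma_2\chi^A_{vw}+\sigma_3\chi^A_{wu})\big)
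\]
to the difference $\sum_{y\in Y_+}\|x_A-y\|-\sum_{y\in Y_-}\|x_A-y\|$. If one of the three bits is zero, the contribution vanishes on summing over the corresponding sign. Otherwise it equals
\[
\lambda=\varphi(3h)-3\varphi(h)+3\varphi(-h)-\varphi(-3h)=(2h)^3\varphi'''(\xi)
\]
for some $|\xi|\le3h$. The whole difference is therefore $\lambda p(A)$, where $|\lambda|=\Theta(N^{-3})$.

Form two datasets. One consists of $X$ and $j=\lceil|X|/m\rceil$ copies of $Y_+$. The other consists of $X$ and $j$ copies of $Y_-$. Both have $n=|X|+jm$ points, so $n\le2jm$ and $n=O(N^{q-3})$. Distances within $X$ cancel, and the two average distances of $x_A$ differ by exactly $j\lambda p(A)/n$. This is zero if $p(A)=0$. Otherwise its magnitude is at least $|\lambda|/(2m)=\Omega(N^{-6})$.

All average distances are at most $2$. Two calls to the assumed algorithm, with $\eps=c_0N^{-6}$ for a small constant $c_0$, thus decide with probability at least $0.8$ whether some $p(A)$ is positive. The calls are allowed because $d\le N^2\le\eps^{-1/3}$. Rounding the coordinates to $O(\log N)$ bits preserves the gap. Including the construction, the time is
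\[
O\big(N^{q-1}+N^{q-3+6c}+N^{6C}\big),
\]
and all three exponents are less than $q$.
\end{proof}

\end{document}
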